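\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\veps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\polylog}{\operatorname{polylog}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Hardness of Approximating Euclidean $k$-Median within 1.16\\ and Euclidean $k$-Means beyond $1+1/e$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
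In the Euclidean $k$-median problem we are given points in $\R^d$ and must place $k$ centers, anywhere in $\R^d$, so as to minimize the total distance from the points to their nearest centers. The $k$-means problem uses squared distances. Bhattacharya, Goyal and Jaiswal showed that Euclidean $k$-median is hard to approximate within some unspecified factor $1+\veps$ under the Unique Games Conjecture (UGC). Cohen-Addad, Karthik and Lee obtained the factor $1.015$, and the factor $1.08$ under a form of their Johnson Coverage Hypothesis. For $k$-means that hypothesis gives $1+1/e\approx1.368$.

We prove hardness within $1.16$ for $k$-median and within $1.39$ for $k$-means. We assume UGC, a proof of which was announced in 2026, and that $\mathsf{NP}$ has no randomized quasi-polynomial time algorithms. The two factors exceed $1+(\sqrt2-1)/e$ and $1+1/e$, which are the costs of leaving a $1/e$ fraction of the points at $\sqrt2$ times their intended distance. Under the same assumptions, for every constant $\beta\ge1$, an algorithm that may open $\beta k$ centers cannot approximate $k$-median within $1+0.41e^{-\beta}$.
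\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the following problem.

\begin{definition}[$k$-median]
The input is a finite set $\X\subset\R^d$ and a positive integer $k$. The task is to choose $C\subset\R^d$ with $|C|=k$ that minimizes $\sum_{x\in\X}\min_{c\in C}\|x-c\|$.
\end{definition}

\noindent
Squaring each distance gives the $k$-means problem. To treat both at once, we write
\[
\Phi_\ell(C,\X)=\sum_{x\in\X}\min_{c\in C}\|x-c\|^\ell,\qquad \ell\in\{1,2\}.
\]
We always mean the \emph{continuous} problems, in which a center may be any point of $\R^d$. In the \emph{discrete} problems the centers come from a given list. Lower bounds are harder to prove in the continuous case, since the reduction cannot forbid centers that it did not intend.

Bhattacharya, Goyal and Jaiswal~\cite{BGJ} proved that, under UGC, Euclidean $k$-median has no $(1+\veps)$-approximation for some $\veps>0$. The best explicit factors that we know of are due to Cohen-Addad, Karthik and Lee~\cite{CKL}. They proved hardness within $1.015$ under randomized reductions, and within $1.08$ under a dense form of the Johnson Coverage Hypothesis, called JCH$^*$. Our main result raises the factor to $1.16$.

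\begin{theorem}[Main Theorem]\label{thm:main}
Assume UGC and $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(2^{\polylog n})$. Then no polynomial time algorithm approximates Euclidean $k$-median within a factor of $1.16$.
\end{theorem}

\noindent
For $k$-means, the same instances give more than the factor $1+1/e$ that \cite{CKL} derive from JCH$^*$.

\begin{theorem}[$k$-means]\label{thm:means}
Under the assumptions of Theorem~\ref{thm:main}, no polynomial time algorithm approximates Euclidean $k$-means within a factor of $1.39$.
\end{theorem}

\noindent
\underline{\bf Note on the assumptions}: A recent preprint of OpenAI~\cite{UGT} announces a proof of UGC. Given that result, only the assumption on $\mathsf{NP}$ remains. Our reduction is randomized and takes quasi-polynomial time, whereas those of \cite{BGJ,CKL} take polynomial time. Our assumption on $\mathsf{NP}$ is therefore stronger than theirs, and we do not claim $\mathsf{NP}$-hardness for the new factors.

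\medskip
The reduction also applies to algorithms that open extra centers.

\begin{definition}[$(\alpha,\beta)$-approximation algorithm]
An $(\alpha,\beta)$-approximation algorithm returns at most $\beta k$ centers whose cost is at most $\alpha$ times the cost of the best $k$ centers.
\end{definition}

\noindent
In~\cite{BGJ}, a $(1+\veps,\beta)$-approximation for $k$-median is ruled out for $\beta<1.015$, and the case $\beta\ge2$ is left open. We obtain a bound for every $\beta$ as a by-product.

\begin{theorem}[Bi-criteria]\label{thm:bi}
Under the assumptions of Theorem~\ref{thm:main}, for every constant $\beta\ge1$, Euclidean $k$-median has no polynomial time $(1+0.41e^{-\beta},\beta)$-approximation algorithm.
\end{theorem}

\noindent
\underline{\it Dimensionality reduction}: A random projection to $O(\log(k/\veps)/\veps^2)$ dimensions preserves the cost of every partition into $k$ clusters up to a factor $1+\veps$~\cite{MMR}. Our constants have some slack, so all three theorems hold in dimension $O(\log k)$.

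\subsection{Related Work}

Awasthi, Charikar, Krishnaswamy and Sinop~\cite{ACKS} showed that Euclidean $k$-means is $\mathsf{APX}$-hard by a reduction from Vertex Cover. Lee, Schmidt and Wright~\cite{LSW} made the factor explicit, namely $1.0013$, and Cohen-Addad and Karthik~\cite{CK} raised it to $1.07$ under UGC. The first hardness results for $k$-median were obtained independently in~\cite{BGJ} and~\cite{CKL}. The table compares the factors for the continuous problems.

\begin{center}
\begin{tabular}{llcc}
\hline
Reference & Assumption & $k$-median & $k$-means\\
\hline
\cite{CK} & UGC & -- & $1.07$\\
\cite{BGJ} & UGC & $1+\veps$ & --\\
\cite{CKL} & $\mathsf{NP}\not\subseteq\mathsf{BPP}$ & $1.015$ & $1.06$\\
\cite{CKL} & JCH$^*$ & $1.08$ & $1+1/e-\veps$\\
This paper & UGC, $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(2^{\polylog n})$ & $1.16$ & $1.39$\\
\hline
\end{tabular}
\end{center}

Larger factors are known for the discrete problems~\cite{CK,CKL}. Recent lower bounds such as~\cite{KM} address a different question, the time needed for a $(1+\veps)$-approximation as a function of $k$ and $\veps$. On the algorithmic side, metric $k$-median has a $(2+\veps)$-approximation~\cite{CGLSS}, and the preprint~\cite{OAImed} announces $1+2/e+\veps$. Euclidean $k$-means has a $(3+\ln2+\veps)$-approximation~\cite{Spectral}.

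\subsection{Comparison with \cite{BGJ,CKL} and Technical Contribution}

In~\cite{BGJ} the input points are the indicator vectors of the edges of a graph. In the reduction from JCH$^*$ in~\cite{CKL}, they are indicator vectors of $z$-sets, and the intended centers are $(z-1)$-sets, at distance $1$. Suppose that only $o(k)$ sets of size $z-2$ occur in such an instance. Opening all of them is then almost free, and it puts every point within distance $\sqrt2$ of a center. If $k$ intended centers cover all the points, the greedy algorithm covers about a $1-1/e$ fraction with the rest of the budget. So these instances cannot give more than $1+(\sqrt2-1)/e\approx1.152$ for $k$-median or $1+1/e$ for $k$-means.

We build instances in which such fallback centers take up a constant fraction of the budget. The vertices of a $10$-uniform hypergraph are placed in Euclidean space so that every edge is a regular simplex. The input points are the centroids of these simplices, and the intended centers are vertices. The proof has three parts.

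\emph{The placement.} We take the product of a hard hypergraph with the lines of a Hamming space and keep a very sparse random set of its vertices. The sampling rate is high enough that many edges survive and the hypergraph stays hard to cover. It is low enough that almost no denser configuration survives, such as $11$ vertices on a line. The full Hamming space is exponentially large, so we use its quotient by a Reed--Muller code.

\emph{A bound for one center.} We do not compute the $1$-median of any cluster. Instead we find a decreasing function $w$ with $w(0)=1$ such that, up to a small error, $\sum_v w(\|c-v\|^2)\le1$ for every point $c$. This one inequality describes the trade-off between serving one vertex well and serving several vertices poorly.

\emph{The total cost.} We apply the covering bound at every distance threshold and combine the thresholds by H\"older's inequality.

Several ingredients come from earlier work. The hard hypergraph is the pairwise independent test of Austrin and Mossel~\cite{AM}, used without folding. The use of Reed--Muller codes to shrink a cube comes from the short code of Barak et al.~\cite{Short}. The view of a locally testable code as an embedded quotient of the cube is due to Gopalan, Vadhan and Zhou~\cite{GVZ}. Our sampling lemma is a transference result of the kind proved by Conlon and Gowers~\cite{CG} and Schacht~\cite{Sch}; see also~\cite{BHHS}. We prove the form that we need, using the idea of describing a set by a small sample, as in~\cite{GGR} and the container method~\cite{BMS,ST}.

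\section{Useful Facts and Inequalities}\label{sec:facts}

We write $\av f$ for the average of a function on a finite set, $t_+$ for $\max\{t,0\}$, and $\be_a$ for a standard basis vector.

A unique game is a bipartite graph with a permutation $\pi_{uv}$ of a label set $[n_0]$ on each edge. A labeling $\lambda$ satisfies the edge $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. The value of the game is the largest fraction of edges that one labeling satisfies. We use UGC in its standard biregular form~\cite{Khot,KR}: for each $\delta>0$ there is an $n_0$ for which it is $\mathsf{NP}$-hard to tell biregular games of value at least $1-\delta$ from those of value at most $\delta$.

Below, $\mathrm{Inf}_i^{\le d}(f)$ is the usual degree-$d$ influence of coordinate $i$. It is convex in $f$. If $f$ takes values in $[0,1]$, then each influence is at most $1$ and their sum is at most $d$.

\begin{fact}[Mossel~\cite{Mos}; see {\cite[Theorem 2.5]{AM}}]\label{fact:mossel}
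Let $\mu$ be a pairwise independent distribution on $\F_q^z$ with uniform marginals and full support. For each $\veps>0$ there are $\tau,d>0$ such that the following holds for all $n$. Let $y_1,\dots,y_z\in\F_q^n$ be the rows of a matrix whose columns are independent samples from $\mu$. If $f:\F_q^n\to[0,1]$ has $\mathrm{Inf}_i^{\le d}(f)<\tau$ for all $i$, then $|\E\prod_jf(y_j)-\av f^z|\le\veps$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{BKSSZ}}]\label{fact:rm}
There is an absolute constant $\veps_1>0$ with the following property. Let $1\le r<m$, and let $f:\F_2^m\to\F_2$ differ from the nearest polynomial of degree at most $m-r-1$ at exactly $\Delta$ points. For a uniformly random affine subspace $F$ of codimension $r$,
\[
\Pr\Big[\sum_{i\in F}f(i)\ne0\Big]\ge\min\{2^{-r-1}\Delta,\ \veps_1\}.
\]
\end{fact}

\begin{fact}[Sunflower lemma~\cite{ER}]\label{fact:sun}
For all $a$ and $b$, every long enough sequence of sets of size at most $a$ has $b$ members whose pairwise intersections all equal the same set, called the core.
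\end{fact}

\begin{fact}\label{fact:var}
If $u_1,\dots,u_j$ are pairwise orthogonal, then $\sum_i\|c-u_i\|^2\ge(1-1/j)\sum_i\|u_i\|^2$ for every $c$.
\end{fact}

\noindent
Fact~\ref{fact:var} holds because the left side is smallest at the centroid. The next lemma gives the covering problem from which we reduce.

\begin{lemma}\label{lem:H}
Assume UGC. Let $q$ be a prime power, let $z=q+1$, and let $\veps>0$ be rational. Given a set $\Sigma$ and a list $H$ of tuples in $\Sigma^z$, such that each entry of a random tuple is uniform in $\Sigma$, it is $\mathsf{NP}$-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some $A\subseteq\Sigma$ of size $|\Sigma|/q$ meets all but an $\veps$ fraction of the tuples.
\item[No:] Every $f:\Sigma\to[0,1]$ satisfies $\E_{\sigma\in H}\prod_jf(\sigma_j)\ge\av f^z-\veps$.
\end{description}
\end{lemma}

\begin{proof}
Fix $z$ pairwise linearly independent vectors in $\F_q^2$, and evaluate a uniformly random linear functional on them. The resulting tuple is pairwise independent and has uniform marginals. It always contains a zero, since the $q+1$ vectors represent all the one-dimensional subspaces. With probability $\veps/2$, replace the tuple by a uniform one. Call this distribution $\mu$. Take $\tau,d$ from Fact~\ref{fact:mossel} for error $\veps/2$, and take a unique game with $\delta<\min\{\veps/(2z),\ \veps\tau^2/(8d)\}$.

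Let $\Sigma$ consist of the pairs $(v,y)$, where $v$ is a right vertex and $y\in\F_q^{n_0}$. To draw a tuple, choose a left vertex $u$, independent neighbors $v_1,\dots,v_z$ of $u$, and rows $y_1,\dots,y_z$ as in Fact~\ref{fact:mossel}. Put $\sigma_j=(v_j,y_j\circ\pi_{uv_j}^{-1})$. This distribution can be written as a list of polynomial length.

If $\lambda$ satisfies a $1-\delta$ fraction of the edges, take $A=\{(v,y):y_{\lambda(v)}=0\}$. A random tuple misses $A$ with probability at most $z\delta+\veps/2\le\veps$.

Now suppose that the value is at most $\delta$, and put $f_u(y)=\E_{v\sim u}f(v,y\circ\pi_{uv}^{-1})$. Call $u$ influential if $\mathrm{Inf}_i^{\le d}(f_u)\ge\tau$ for some $i$, and give it that label $i$. By convexity, at least a $\tau/2$ fraction of its neighbors $v$ have $\mathrm{Inf}^{\le d}_{\pi_{uv}(i)}(f(v,\cdot))\ge\tau/2$. Each $v$ has at most $2d/\tau$ coordinates of influence at least $\tau/2$; label it with a random one. If an $\veps/2$ fraction of the left vertices were influential, this labeling would satisfy at least an $\veps\tau^2/(8d)>\delta$ fraction of the edges in expectation. So fewer are influential, and Fact~\ref{fact:mossel} gives
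\[
\E_{\sigma\in H}\prod_jf(\sigma_j)=\E_u\E\prod_jf_u(y_j)\ge\E_u\av{f_u}^z-\veps\ge\av f^z-\veps.\qedhere
\]
\end{proof}

We also need the inequality of the No case to survive the sampling of vertices. Given nonnegative weights $G(e)$ on the $z$-subsets $e$ of a set $V$, write $G(f)=\sum_eG(e)\prod_{v\in e}f(v)$.

\begin{lemma}[Sampling lemma]\label{lem:sample}
Fix $z\ge2$ and $\alpha,\veps\in(0,1)$. Let $|V|=N$, and let $G$ have total weight at most $1$. Suppose that
\begin{enumerate}
\item the sets containing any two given distinct vertices have total weight at most $\eta^{z-1+\alpha}/N$, and
\item $G(f)\ge\av f^z-\veps$ for all $f:V\to[0,1]$.
\end{enumerate}
Let $R$ contain each vertex independently with probability $\eta$. As $\eta\to0$ and $\eta N\to\infty$, with probability $1-o(1)$ every $B\subseteq R$ satisfies
\[
\eta^{-z}G(\one_B)\ge\min\{1,|B|/(\eta N)\}^z-2\veps .
\]
\end{lemma}

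\begin{proof}
Put $\nu=\one_R/\eta$ and $h=1+\nu$. Define the gradient
\[
\partial f(v)=N\sum_{e\ni v}G(e)\prod_{u\in e\setminus\{v\}}f(u).
\]
We first show that, with probability $1-o(1)$,
\begin{equation}\label{eq:unif}
\av{(\nu-1)(\theta-\partial f)_+}\le\veps\qquad\text{for all }0\le f\le h\text{ and all }\theta\in[0,z].
\end{equation}
Let $\zeta=\eta^{1+\alpha/z}$, and consider the random variable
\[
Y=zN\zeta^{-(z-1)}\sum_{|e\cap e'|\ge2}G(e)G(e')\prod_{u\in e\cup e'}h(u).
\]
By the first hypothesis, $\E Y\le z^34^z\zeta^{-(z-1)}\eta^{z-1+\alpha}=z^34^z\eta^{\alpha/z}$. So with probability $1-o(1)$ we have $Y=o(1)$ and $\av h\le3$.

Fix such an $R$ and any $0\le f\le h$. Let $S$ contain each $u$ independently with probability $\zeta f(u)\le1$, and put $f_S=\one_S/\zeta$. Then $\partial f_S(v)$ has mean $\partial f(v)$. Its terms for $e$ and $e'$ are independent if $e\cap e'=\{v\}$. Otherwise the two products have covariance at most $\zeta^{-(z-1)}\prod_{u\in(e\cup e')\setminus\{v\}}h(u)$. Hence
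\[
\E_S\av{h\,(\partial f_S-\partial f)^2}\le Y,\qquad \E_S|S|\le3\zeta N .
\]
By the Markov and Cauchy--Schwarz inequalities, some $S$ satisfies
\begin{equation}\label{eq:finger}
|S|\le9\zeta N\qquad\text{and}\qquad\av{h\,|\partial f_S-\partial f|}\le3\sqrt Y=o(1).
\end{equation}

The set $V$ has $\exp(O(\zeta N\log(1/\zeta)))=\exp(o(\eta N))$ subsets of size at most $9\zeta N$. For fixed $S$ and $\theta$, the function $(\theta-\partial f_S)_+$ takes values in $[0,z]$ and does not depend on $R$. By the Chernoff bound, $\av{(\nu-1)(\theta-\partial f_S)_+}\le\veps/2$ except with probability $\exp(-\Omega(\eta N))$. Take a union bound over these sets $S$ and over a grid of values of $\theta$ with spacing $\veps/10$. Since $|\nu-1|\le h$, this and \eqref{eq:finger} prove \eqref{eq:unif}.

Now let $B\subseteq R$. Put $f_0=\one_B/\eta$, $b=\min\{1,\av{f_0}\}$, $\theta=zb^{z-1}$, and $\Psi(f)=G(f)-\theta\av f$. For a large integer $n$ and $0\le j<n$, define
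\[
\chi_j=\one[\partial f_j<\theta],\qquad f_{j+1}=f_j+(\chi_j-f_0)/n .
\]
Then $0\le f_j\le h$ for all $j$, and $f_n$ takes values in $[0,1]$. Since $f_0\le\nu$, inequality \eqref{eq:unif} gives
\[
\av{(\chi_j-f_0)(\partial f_j-\theta)}\le\av{(\nu-1)(\theta-\partial f_j)_+}\le\veps .
\]
Thus $\Psi(f_{j+1})\le\Psi(f_j)+\veps/n+O(n^{-2})$, where the hidden constant does not depend on $n$ or $j$. By the second hypothesis, and because $t^z-\theta t$ is smallest at $t=b$, we have $\Psi(f_n)\ge b^z-\theta b-\veps$. Letting $n\to\infty$ gives $\Psi(f_0)\ge b^z-\theta b-2\veps$. As $\av{f_0}\ge b$, it follows that $G(f_0)\ge b^z-2\veps$.
\end{proof}

\section{Inapproximability of Euclidean $k$-Median}\label{sec:main}

The hardness factor is expressed through a function that measures how well a center serves a vertex at squared distance $t$.

\begin{definition}[Admissible function]
Let $w:[0,\infty)\to[0,1]$ be nonincreasing with $w(0)=1$. Suppose that, for some $0<T<2$, it is positive on $[0,T)$, vanishes on $[T,\infty)$, and has a Lipschitz derivative on $[0,T]$. We call $w$ \emph{$z$-admissible} if
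\begin{itemize}
\item[(A1)] $\sum_{j=1}^zw(\|c-\be_j\|^2)\le1$ for every $c\in\R^z$, and
\item[(A2)] $w(t+t')\le w(t)w(t')$ for all $t,t'\ge0$.
\end{itemize}
\end{definition}

\noindent
Let $\rho=1-1/z$. This is the squared distance from each $\be_j$ to the centroid of $\be_1,\dots,\be_z$. For $\ell\in\{1,2\}$ put
\[
g(t)=(1+t/\rho)^{\ell/2},\qquad
\Lambda_\ell(w)=\Big(\int_0^T|w'(t)|^{\frac z{z-1}}\,g'(t)^{-\frac1{z-1}}\,dt\Big)^{-(z-1)} .
\]

\begin{theorem}\label{thm:red}
Assume UGC. Fix a prime power $q$, let $z=q+1$, and let $w$ be $z$-admissible. Fix $\ell\in\{1,2\}$, $1\le\beta<q$ and $\veps>0$. There is a randomized quasi-polynomial time reduction that maps a SAT formula to an instance $(\X,k)$ and a number $Z>0$. With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item If the formula is satisfiable, some set $C$ of $k$ centers has $\Phi_\ell(C,\X)\le(1+\veps)Z$.
\item Otherwise, every set $C$ of at most $\beta k$ centers has
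\[
\Phi_\ell(C,\X)\ge\big(1+(1-\beta/q)^z\Lambda_\ell(w)-\veps\big)Z .
\]
\end{enumerate}
\end{theorem}

\noindent
We apply the theorem to the following function, which is constructed in Section~\ref{sec:w}.

\begin{lemma}\label{lem:w}
There is a $10$-admissible function $w$ with $\Lambda_1(w)>0.52$ and $\Lambda_2(w)>1.2665$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:means}]
Take $q=9$ and $\beta=1$. We have $(8/9)^{10}>0.307946$, and
\[
0.307946\cdot0.52>0.1601,\qquad 0.307946\cdot1.2665>0.39001 .
\]
For small enough $\veps$, an algorithm with the stated ratio separates the two cases of Theorem~\ref{thm:red}. It therefore decides SAT in randomized quasi-polynomial time.
\end{proof}

We now prove Theorem~\ref{thm:red}. It suffices to do so for small rational $\veps$, with errors $O(\veps)$ whose constants depend only on $z$, $w$ and $\beta$.

\subsection{Construction}

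\paragraph{Parameters.}
Choose the following constants, in this order.
\begin{itemize}
\item An alphabet $\A=\F_2^s$ of size $Q=2^s\ge z^2/\veps$.
\item An integer $L>\max\{z(z+1),\ 72/\veps^2,\ 1/w(T-\veps)\}$ such that
\begin{equation}\label{eq:L}
(1-1/L)^2(1-z/L)(2+\rho)>T+\rho .
\end{equation}
This is possible because $T<2$.
\item An integer $r$ with $2^r>\max\{36sL^2,\ 18/\veps_1\}$.
\end{itemize}
Let $(\Sigma,H)$ be an instance from Lemma~\ref{lem:H} with error $2^{-r-2}\veps$. By taking disjoint copies we may assume that $|\Sigma|$ is at least the size of the formula. All $o(\cdot)$ terms refer to $|\Sigma|\to\infty$. Put $\eta=|\Sigma|^{-2L}$ and $\alpha=1/(2L)$. Let $D=2^m$ be the least power of two that is at least $z^2\eta^{-(z-1+\alpha)}$. Note that $D$ is polynomial in $|\Sigma|$.

\paragraph{The space.}
A \emph{word} is an element of $\A^D$, with coordinates indexed by $\F_2^m$. We can view it as $s$ functions $\F_2^m\to\F_2$. Let $K$ be the group of words for which all $s$ functions have degree at most $m-r-1$, and let $\Omega=\A^D/K$. Then
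\[
\log_2|\Omega|=s\sum_{j\le r}\binom mj=\polylog|\Sigma| .
\]
Write $a^{(i)}$ for the word that has $a$ in coordinate $i$ and zeros elsewhere. A \emph{line in direction $i$} is a set $\{x+a^{(i)}:a\in\A\}\subseteq\Omega$. A nonzero word of $K$ has at least $2^{r+1}>2$ nonzero coordinates. So each line has $Q$ elements, two distinct elements lie on at most one line, and $|\Omega|\ge D$.

Let $\Fl$ be the set of affine subspaces of $\F_2^m$ of codimension $r$. For $F\in\Fl$ put $x(F)=\sum_{i\in F}x_i\in\A$. This sum vanishes on $K$, so it is well defined on $\Omega$. We embed $\Omega$ in $\R^{Q|\Fl|}$ by
\[
\varphi(x)=\sqrt{2^r/|\Fl|}\ \big(\be_{x(F)}\big)_{F\in\Fl}.
\]
Then
\begin{equation}\label{eq:dist}
\|\varphi(x)-\varphi(y)\|^2=2^{r+1}\Pr_F[x(F)\ne y(F)] .
\end{equation}
A random $F$ contains a given coordinate with probability $2^{-r}$, and two given coordinates with probability at most $2^{-2r}$. In particular, $\varphi$ maps each line to a regular simplex of side $\sqrt2$.

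\paragraph{The hypergraph.}
Let $V=\Omega\times\Sigma$ and $N=|V|$, so that $\eta N\ge\eta D\to\infty$. For a vertex $v=(x,\sigma)$ put $\varphi(v)=\varphi(x)$. A \emph{representative} of $v$ is any word in the coset $x$.

Choose $x\in\Omega$, a direction $i$, symbols $a_1,\dots,a_z\in\A$ and a tuple $\sigma\in H$, all uniformly and independently. If the symbols are distinct, output the set
\[
\{(x+a_j^{(i)},\sigma_j):1\le j\le z\}.
\]
Let $G(e)$ be the probability that $e$ is output, and call $e$ an \emph{edge} if $G(e)>0$. Each of the $z$ chosen vertices is uniform in $V$ and independent of $i$, and two vertices of an edge determine $i$. Therefore, for $u\ne v$,
\begin{equation}\label{eq:deg}
\sum_{e\ni v}G(e)\le\frac zN,\qquad\sum_{e\ni u,v}G(e)\le\frac{z^2}{DN}\le\frac{\eta^{z-1+\alpha}}N .
\end{equation}

\paragraph{The instance.}
Let $R$ contain each vertex of $V$ independently with probability $\eta$. A set of $n\le L$ vertices is \emph{crowded} if its members have representatives that agree outside some $j\ge0$ coordinates, where $n>1+(z-1)j$. Delete from $R$ every vertex that lies in a crowded subset of $R$, and call the remainder $U$.

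For each edge $e\subseteq U$, the instance $\X$ has the point
\[
p_e=\frac1z\sum_{v\in e}\varphi(v),\qquad\text{with \emph{mass} }\eta^{-z}G(e).
\]
Note that $\|p_e-\varphi(v)\|^2=\rho$ for each $v\in e$. We set $k=\lfloor(1+\veps)\eta N/q\rfloor$ and $Z=\rho^{\ell/2}$. The construction takes quasi-polynomial time.

We analyze the cost in which each point is counted with its mass. The numbers $G(e)$ have a common denominator of quasi-polynomial size. So, after rescaling $Z$, the masses can be replaced by multiplicities. Moving each copy by at most $\veps$ makes the points distinct and rational. Since the total mass is $O(1)$ by the next lemma, this changes the $\ell$-th root of any cost by $O(\veps)$ in our normalization.

\begin{lemma}\label{lem:props}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item $|U|=(1\pm o(1))\eta N$, and the total mass is at most $1+o(1)$.
\item In the Yes case, $|R\cap(\Omega\times A)|\le k$, and the edges in $R$ that miss $\Omega\times A$ have mass at most $2^{-r-2}\veps+o(1)$.
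\item In the No case, for every $B\subseteq U$, the edges inside $B$ have mass at least $(|B|/|U|)^z-5\veps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Chernoff bound controls $|R|$ and $|R\cap(\Omega\times A)|$. Fix $n\le L$ and $j$ with $n-1\ge(z-1)j+1$. The expected number of crowded subsets of $R$ with these parameters is at most
\[
|\Omega|\,D^j\,(Q^j|\Sigma|\eta)^n=O\big(\eta N\,|\Sigma|^{n-1}\eta^{1-\alpha j}\big)=O(\eta N/|\Sigma|).
\]
The last step uses $\eta^{1-\alpha j}\le\eta^{1/2}=|\Sigma|^{-L}$. By Markov's inequality, only $o(\eta N)$ vertices are deleted.

For a fixed family of edges, the mass of those that lie in $R$ has expectation equal to the $G$-weight of the family. By \eqref{eq:deg}, its variance is at most
\[
\sum_{e\cap e'\ne\emptyset}G(e)G(e')\eta^{-|e\cap e'|}\le\frac{2z^2}{\eta N}=o(1).
\]
Chebyshev's inequality now gives the first two statements.

In the No case, let $f:V\to[0,1]$, and put $f_{x,i}(\sigma)=\E_af(x+a^{(i)},\sigma)$ for $\sigma\in\Sigma$. The symbols $a_j$ are independent, and two of them coincide with probability at most $z^2/Q\le\veps$. Hence
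\[
G(f)\ge\E_{x,i}\E_{\sigma\in H}\prod_jf_{x,i}(\sigma_j)-\veps\ge\E_{x,i}\av{f_{x,i}}^z-2\veps\ge\av f^z-2\veps .
\]
Lemma~\ref{lem:sample}, applied with error $2\veps$, gives the third statement.
\end{proof}

\subsection{Completeness}

Open $k$ centers in $\varphi(\Omega)$, including $\varphi(v)$ for every $v\in R\cap(\Omega\times A)$. If an edge meets $\Omega\times A$, its point costs at most $Z$ per unit of mass. By \eqref{eq:dist} and convexity, every other point is within squared distance $2^{r+1}$ of a center, so it costs at most $2^{r+2}Z$ per unit of mass. By Lemma~\ref{lem:props}, the total cost is at most $(1+\veps+o(1))Z$.

\subsection{Soundness}

Put $T_0=T-2\veps$. For a point $c$ and a vertex $v$, write $t_v(c)=\|c-\varphi(v)\|^2$. We use two lemmas, whose proofs are given in Section~\ref{sec:center}. The first says that one center cannot be close to many vertices.

\begin{lemma}\label{lem:vertices}
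For every point $c$, we have $\sum_{v\in U:\,t_v(c)\le T_0}w(t_v(c)+\veps)\le1$.
\end{lemma}

\noindent
The second says that, with few exceptions, a center is close to $p_e$ only if it is close to a vertex of $e$.

\begin{lemma}\label{lem:edges}
There is a constant $M=M(z,Q,L)$ such that, for every point $c$, all but at most $M$ edges $e\subseteq U$ satisfy
\begin{equation}\label{eq:pyth}
\|c-p_e\|^2\ge\rho+\min\Big\{T,\ \min_{v\in e}t_v(c)\Big\}-\veps .
\end{equation}
\end{lemma}

Consider the No case, and let $|C|\le\beta k$. Define
\[
\tau(v)=\min_{c\in C}t_v(c),\qquad B_t=\{v\in U:\tau(v)>t\},\qquad b(t)=|B_t|/|U| .
\]
By \eqref{eq:deg}, each edge has mass at most $\eta^{\alpha}/(\eta N)$. So the edges that violate \eqref{eq:pyth} for some $c\in C$ have total mass at most $\beta kM\eta^\alpha/(\eta N)=o(1)$. For every other edge $e\subseteq U$,
\[
\frac1Z\min_{c\in C}\|c-p_e\|^\ell\ge g\Big(\min\Big\{T_0,\ \min_{v\in e}\tau(v)\Big\}\Big)-O(\veps)
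=1+\int_0^{T_0}\one[e\subseteq B_t]\,g'(t)\,dt-O(\veps).
\]
Sum over the edges, and apply Lemma~\ref{lem:props} to $U$ and to each $B_t$. This gives
\begin{equation}\label{eq:cost}
\frac{\Phi_\ell(C,\X)}Z\ge1+\int_0^{T_0}b(t)^zg'(t)\,dt-O(\veps).
\end{equation}

Next we bound $b$ from below. If $\tau(v)\le T_0$, then $\int_{\tau(v)}^{T_0}|w'(t+\veps)|\,dt\le w(\tau(v)+\veps)$. Charge each such $v$ to its nearest center. By Lemma~\ref{lem:vertices},
\[
\int_0^{T_0}(1-b(t))\,|w'(t+\veps)|\,dt\le\frac{|C|}{|U|}\le\frac\beta q+O(\veps).
\]
Since $w'$ is Lipschitz and $\int_0^T|w'|=1$, it follows that $\int_0^{T_0}b\,|w'|\ge1-\beta/q-O(\veps)$. H\"older's inequality gives
\[
\Big(\int_0^{T_0}b\,|w'|\Big)^z\le\Big(\int_0^{T_0}b^zg'\Big)\Big(\int_0^T|w'|^{\frac z{z-1}}(g')^{-\frac1{z-1}}\Big)^{z-1}.
\]
Hence $\int_0^{T_0}b^zg'\ge(1-\beta/q)^z\Lambda_\ell(w)-O(\veps)$. Together with \eqref{eq:cost}, this proves Theorem~\ref{thm:red}.

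\section{Vertices and Edges Near a Center}\label{sec:center}

This section proves Lemmas~\ref{lem:vertices} and~\ref{lem:edges}. The only property of $U$ that we use is that it has no crowded subset.

\subsection{Comparison with the Hamming Space}

For a word $x$, let $\iota(x)=(\be_{x_i})_i\in(\R^{\A})^D$. We show that a small configuration under $\varphi$ can be analyzed under the simpler map $\iota$.

\begin{lemma}\label{lem:lift}
Let $x,y\in\Omega$ satisfy $\|\varphi(x)-\varphi(y)\|<6$. Then every word in the coset $x$ differs from some word in the coset $y$ in at most $35s$ coordinates.
\end{lemma}

\begin{proof}
Take a word in the coset $y-x$, and let $f$ be one of its $s$ binary functions. By \eqref{eq:dist}, the probability in Fact~\ref{fact:rm} is less than $36\cdot2^{-r-1}<\veps_1$. So $f$ differs from a polynomial of degree at most $m-r-1$ at no more than $35$ points. Subtracting these $s$ polynomials leaves a word in $y-x$ with at most $35s$ nonzero coordinates.
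\end{proof}

\begin{lemma}\label{lem:local}
Let $X$ be a set of words that agree outside a set $J$ of at most $36sL$ coordinates. For every point $c$ there is a point $\tilde c$ such that, for all probability vectors $\lambda$ on $X$,
\[
\Big\|c-\sum_{x}\lambda_x\varphi(x)\Big\|^2\ge\Big(1-\frac1L\Big)\Big\|\tilde c-\sum_x\lambda_x\iota(x)\Big\|^2 .
\]
\end{lemma}

\begin{proof}
For $i\in J$ let $\Fl_i=\{F\in\Fl:F\cap J=\{i\}\}$. These families are disjoint, and
\[
2^r|\Fl_i|/|\Fl|\ge1-|J|2^{-r}\ge1-1/L .
\]
For each $F\in\Fl_i$ there is a symbol $a_F$ such that $x(F)=x_i+a_F$ for all $x\in X$.

Write $c=\sqrt{2^r/|\Fl|}\,(c_F)_F$. For $i\in J$, define $\tilde c_i(a)$ to be the average of $c_F(a+a_F)$ over $F\in\Fl_i$. For $i\notin J$, let $\tilde c_i=\be_{x_i}$, which is the same for all $x\in X$. By convexity, the blocks in $\Fl_i$ contribute at least $(1-1/L)\|\tilde c_i-\sum_x\lambda_x\be_{x_i}\|^2$ to the left side. Sum over $i\in J$.
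\end{proof}

\subsection{Vertices Near a Center}

Call a set $X$ of words \emph{sparse} if, for every $j\ge0$, each subset of $X$ whose members agree outside $j$ coordinates has at most $1+(z-1)j$ members.

\begin{lemma}\label{lem:hamming}
If $X$ is sparse, then $\sum_{x\in X}w(\|\tilde c-\iota(x)\|^2)\le1$ for every point $\tilde c$.
\end{lemma}

\begin{proof}
Put $u_i(a)=w(\|\tilde c_i-\be_a\|^2)$ and $u(x)=\prod_iu_i(x_i)$. By (A2), it suffices to show that $\sum_{x\in X}u(x)\le1$. In each coordinate, rename the symbols as $0,1,\dots,Q-1$ so that $u_i$ is nonincreasing. Projecting $\tilde c_i$ onto its first $z$ entries and applying (A1) gives $\sum_{a<z}u_i(a)\le1$.

For a set $Y$ of words, let $Y^\downarrow$ consist of the words in $\{0,\dots,z-1\}^D$ that are coordinatewise at most some member of $Y$. We claim that $|Y|\le|Y^\downarrow|$ whenever $Y$ is sparse. The proof is by induction on the number $D$ of coordinates. The case $D=0$ is trivial. For $D\ge1$ there are two cases.
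\begin{itemize}
\item \underline{Case 1}: In some coordinate, $Y$ uses only symbols smaller than $z$.

Split $Y$ by the symbol $a$ in that coordinate, and drop the coordinate. This gives sparse sets $Y_a$. The set $Y^\downarrow$ contains the disjoint sets $\{a\}\times Y_a^\downarrow$, so the claim follows by induction.

\item \underline{Case 2}: In every coordinate, $Y$ uses a symbol that is at least $z$.

Then $Y^\downarrow$ contains every word of $\{0,\dots,z-1\}^D$ with at most one nonzero coordinate. Thus $|Y^\downarrow|\ge1+(z-1)D\ge|Y|$.
\end{itemize}
Apply the claim to $Y=\{x\in X:u(x)>\theta\}$. Every $y\in Y^\downarrow$ also has $u(y)>\theta$. Integrating over $\theta\ge0$ gives
\[
\sum_{x\in X}u(x)\le\sum_{y\in\{0,\dots,z-1\}^D}u(y)=\prod_i\sum_{a<z}u_i(a)\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vertices}]
Let $Y$ be any set of at most $L$ vertices $v\in U$ with $t_v(c)\le T_0$. By Lemma~\ref{lem:lift}, they have representatives $x_v$ that agree outside $36sL$ coordinates. Since $U$ has no crowded subset, these words are distinct and form a sparse set. Lemma~\ref{lem:local} gives a point $\tilde c$ with
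\[
\|\tilde c-\iota(x_v)\|^2\le\frac{t_v(c)}{1-1/L}\le t_v(c)+\veps\qquad(v\in Y).
\]
By Lemma~\ref{lem:hamming}, $\sum_{v\in Y}w(t_v(c)+\veps)\le1$. Each term is at least $w(T-\veps)>1/L$, so $|Y|<L$. Thus fewer than $L$ vertices of $U$ have $t_v(c)\le T_0$, and we may take $Y$ to be all of them.
\end{proof}

\subsection{Edges Near a Center}

Fix a point $c$. Call an edge $e\subseteq U$ \emph{near} if $\|c-p_e\|^2<\rho+T$. Only near edges can violate \eqref{eq:pyth}. Each vertex $v$ of a near edge has $\|c-\varphi(v)\|<\sqrt3+1<3$.

\begin{lemma}\label{lem:matching}
The number of pairwise disjoint near edges is at most a constant $M_0=M_0(z,Q,L)$.
\end{lemma}

\begin{proof}
Take a family of pairwise disjoint near edges, and fix a representative $x_0$ of one of their vertices. For each edge $e$ of the family, use Lemma~\ref{lem:lift} to represent one vertex of $e$ by a word that differs from $x_0$ in at most $35s$ coordinates. Represent the other vertices of $e$ by changing this word in the direction of $e$.

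Let $\tilde p_e$ be the average of $\iota$ over these $z$ words. In the direction of $e$, the block of $\tilde p_e$ is an average of $z$ distinct basis vectors. Each of its other blocks is a basis vector. Let $S_e$ be the set of coordinates where $\tilde p_e$ differs from $\iota(x_0)$. It contains the direction of $e$, and $|S_e|\le36s$.

Suppose that the family is larger than a suitable constant. A block takes at most $2^Q$ values. So Fact~\ref{fact:sun} and the pigeonhole principle give $L$ edges whose sets $S_e$ form a sunflower and whose vectors $\tilde p_e$ agree on its core $S$. For these edges we can write $\tilde p_e=y+u_e$, where $y$ is a common vector and the $u_e$ are supported on the disjoint sets $P_e=S_e\setminus S$.

At most $z$ of these edges have $|P_e|\le1$. Indeed, $z+1$ such edges would have $z(z+1)$ vertices. Their representatives would agree outside the sets $P_e$ and at most one coordinate of $S$, namely a common direction. This is at most $z+2$ coordinates. Since $z(z+1)>1+(z-1)(z+2)$, these vertices would form a crowded set.

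If $|P_e|\ge2$, then $\|u_e\|^2\ge2+\rho$. This is because the direction of $e$, if it lies in $P_e$, contributes at least $\rho$, and every other coordinate of $P_e$ contributes $2$. Now apply Lemma~\ref{lem:local} with $J=\bigcup_eS_e$, and then Fact~\ref{fact:var}:
\[
\frac1L\sum_e\|c-p_e\|^2\ge\Big(1-\frac1L\Big)\frac1L\sum_e\|\tilde c-\tilde p_e\|^2\ge\Big(1-\frac1L\Big)^2\Big(1-\frac zL\Big)(2+\rho).
\]
By \eqref{eq:L} the right side exceeds $\rho+T$. This is impossible, since all $L$ edges are near.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edges}]
Take a maximal family of pairwise disjoint near edges. It has at most $zM_0$ vertices, and every near edge contains one of them. We show that each such vertex $v$ lies in fewer than $L$ edges that violate \eqref{eq:pyth}. The lemma then holds with $M=zM_0L$.

For $e\ni v$ put $d_e=p_e-\varphi(v)$. This vector is supported on the blocks $F$ that contain the direction of $e$, and each of those blocks has squared norm $\rho2^r/|\Fl|$. Distinct edges in $U$ through $v$ have distinct directions, since $z+1$ vertices on one line are crowded. Hence $\|d_e\|^2=\rho$, and $|d_e\cdot d_{e'}|\le2^{-r}$ for $e\ne e'$.

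We have $\|c-p_e\|^2=t_v(c)+\rho-2(c-\varphi(v))\cdot d_e$. So an edge that violates \eqref{eq:pyth} has $(c-\varphi(v))\cdot d_e>\veps/2$. If there were $L$ such edges, the average $\bar d$ of their vectors would satisfy
\[
\veps/2<\|c-\varphi(v)\|\,\|\bar d\|\le3\sqrt{1/L+2^{-r}}\le3\sqrt{2/L}.
\]
This contradicts $L>72/\veps^2$.
\end{proof}

\section{An Admissible Function for $z=10$}\label{sec:w}

This section proves Lemma~\ref{lem:w}. Here $z=10$ and $\rho=0.9$. Define
\[
h(t)=(1.1-t)_+^2-(0.5-t)_+^2,\qquad W(t)=35\,h(t)+4\,(1.8-t)_+^2 .
\]
Then $W(0)=46.56$. We take $w=W/46.56$ and $T=1.8$. Explicitly,
\[
W(t)=\begin{cases}
46.56-56.4\,t+4t^2,&0\le t\le0.5,\\
55.31-91.4\,t+39t^2,&0.5\le t\le1.1,\\
4(1.8-t)^2,&1.1\le t\le1.8 .
\end{cases}
\]
The function $-W'$ is continuous, decreasing and piecewise linear. At $t=0,\ 0.5,\ 1.1,\ 1.8$ its values are $56.4,\ 52.4,\ 5.6,\ 0$. It remains to check (A1) and (A2) and to bound the two integrals.

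\subsection{Condition (A1)}

Projecting $c$ onto the convex hull of $\be_1,\dots,\be_{10}$ increases none of the ten distances. So we may assume that $c$ is a probability vector. Put $x=\|c\|^2-0.1\in[0,0.9]$ and
\[
t_j=\|c-\be_j\|^2=1+\|c\|^2-2c_j .
\]
The ten numbers $t_j$ have mean $0.9+x$ and variance $0.4x$. We must show that $\sum_jW(t_j)\le46.56$.

Write $u=0.8-t$. For every $\lambda\ge0.3$,
\begin{equation}\label{eq:huber}
h(t)\le0.6u+0.3\,(u^2/\lambda+\lambda).
\end{equation}
If $|u|\ge0.3$, then $h(t)=0.6u+0.6|u|$, and \eqref{eq:huber} is the AM--GM inequality. If $|u|\le0.3$, then $h(t)=0.6u+u^2+0.09$, and the right side exceeds this by $(\lambda-0.3)(0.3-u^2/\lambda)\ge0$.

The numbers $0.8-t_j$ have mean $-(0.1+x)$ and mean square $m_2=x^2+0.6x+0.01$. The numbers $1.8-t_j$ have mean square $x^2-1.4x+0.81$. Summing \eqref{eq:huber} therefore gives
\begin{equation}\label{eq:moments}
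\sum_jW(t_j)\le105\,(m_2/\lambda+\lambda)+11.4-266x+40x^2 .
\end{equation}

\begin{itemize}
\item \underline{Case 1}: $x\le0.14$.

With $\lambda=0.3$, the right side of \eqref{eq:moments} is $46.4-56x+390x^2\le46.4$.

\item \underline{Case 2}: $0.14\le x\le0.6$.

Here $m_2\ge0.09$, so we may take $\lambda=\sqrt{m_2}$. It suffices to show that $210\sqrt{m_2}\le35.16+266x-40x^2$. The right side is positive. With $y=x-0.25\le0.35$, its square minus $210^2m_2$ equals
\[
20.4556+276.72\,y+8483.2\,y^2-19680\,y^3+1600\,y^4\ \ge\ 20+276.72\,y+1595\,y^2 .
\]
The last quadratic has negative discriminant, so it is positive.

\item \underline{Case 3}: $x\ge0.6$.

Let $c_1$ be the largest entry of $c$, and put $y=1-c_1$. Then $c_1\ge\|c\|^2\ge0.7$. Hence $t_1\le1-\|c\|^2\le0.3$, and so $W(t_1)\le46.56-55t_1$. For $j\ge2$ we have $c_j\le0.3$, so $t_j\ge1.1$, and
\[
1.8-t_j=0.8-\|c\|^2+2c_j\le\tfrac13(1-\|c\|^2)+2c_j\le\tfrac23y+2c_j .
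\]
Now $\sum_{j\ge2}c_j=y$ and $t_1=y^2+\sum_{j\ge2}c_j^2$. Therefore
\[
\sum_{j\ge2}W(t_j)\le16\sum_{j\ge2}\Big(\frac y3+c_j\Big)^2=16\Big(\frac53y^2+\sum_{j\ge2}c_j^2\Big)\le27\,t_1 .
\]
The total is at most $46.56$.
\end{itemize}

\subsection{Condition (A2)}

Let $\kappa=-W'/W$ on $[0,1.8)$, and let $\kappa_0=\kappa(0.5)=52.4/19.36\in(2.7,2.71)$. We examine the three pieces.
\begin{itemize}
\item On $[0,0.5]$ we have $WW''\le8\cdot46.56<52.4^2\le(W')^2$, so $\kappa$ is increasing.
\item On $[0.5,1.1]$ the function $-W'-\kappa_0W$ is concave. It is zero at $0.5$ and equals $5.6-1.96\kappa_0>0$ at $1.1$. So $\kappa\ge\kappa_0$.
\item On $[1.1,1.8)$ we have $\kappa=2/(1.8-t)>\kappa_0$.
\end{itemize}
Let $t'\le t$. We may assume that $t+t'<1.8$. Then (A2) states that $\int_t^{t+t'}\kappa\ge\int_0^{t'}\kappa$.

If $t'\le0.5$, this holds because $\kappa(t+u)\ge\kappa(u)$ for $0\le u\le t'$. Otherwise $0.5<t'<0.9$. In that case $\int_t^{t+t'}\kappa\ge\kappa_0t'$, while
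\[
\int_0^{t'}(\kappa-\kappa_0)\le\int_0^{0.9}(\kappa-\kappa_0)=\ln\frac{46.56}{4.64}-0.9\kappa_0<2.31-2.43<0 .
\]

\subsection{The Two Integrals}

Let $I_1,I_2,I_3$ be the integrals of $|W'|^{10/9}$ over the three pieces. Since $|W'|$ is linear on each piece,
\begin{align*}
I_1&=\tfrac9{19\cdot8}\big(56.4^{19/9}-52.4^{19/9}\big)<42.406,\\
I_2&=\tfrac9{19\cdot78}\big(52.4^{19/9}-5.6^{19/9}\big)<25.6572,\\
I_3&=\tfrac9{19\cdot8}\cdot5.6^{19/9}<2.2486 .
\end{align*}
Also $46.56^{10/9}>71.3423$. For $\ell=2$ we have $g'=1/0.9$, and so
\[
\Lambda_2(w)>\frac1{0.9}\Big(\frac{71.3423}{70.3118}\Big)^9>1.2665 .
\]

For $\ell=1$ we have $(g')^{-1/9}=1.8^{1/9}\psi$, where $\psi(t)=(1+t/0.9)^{1/18}$ is increasing and concave. Consider the mean of $t$ on one piece, under the density proportional to $|W'|^{10/9}$. Since $|W'|$ is decreasing, it is at most the mean under the density proportional to $|W'|$. On the three pieces the latter means are at most $0.25$, $0.72$ and $1.35$. Jensen's inequality gives
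\begin{align*}
\int_0^{1.8}|W'|^{10/9}\psi&\le\psi(0.25)I_1+\psi(0.72)I_2+\psi(1.35)I_3\\
&\le1.01372\,I_1+1.0332\,I_2+1.05223\,I_3<71.863 .
\end{align*}
Thus
\[
\Lambda_1(w)>\frac1{1.8}\Big(\frac{71.3423}{71.863}\Big)^9>0.52 ,
\]
which proves Lemma~\ref{lem:w}.

\section{Bi-criteria Hardness of Approximation}

Theorem~\ref{thm:red} allows $\beta k$ centers for any $\beta<q$. To cover every $\beta$, we need a function that is admissible for all $z$.

\begin{lemma}\label{lem:hinge}
For every $z\ge2$, the function $w(t)=(1-t)_+$ is $z$-admissible, and $\Lambda_1(w)>0.4101$.
\end{lemma}

\begin{proof}
Condition (A2) follows from $1-t-t'\le(1-t)(1-t')$. For (A1), suppose that exactly $j\ge1$ terms are positive. By Fact~\ref{fact:var}, the corresponding squared distances sum to at least $j-1$. So the terms sum to at most $1$. Finally, $1/g'(t)=2\sqrt{\rho(\rho+t)}\le2\sqrt{1+t}$, and Jensen's inequality gives
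\[
\frac1{\Lambda_1(w)}\le\int_0^12\sqrt{1+t}\,dt=\frac43\big(2\sqrt2-1\big)<\frac1{0.4101}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bi}]
As $q\to\infty$, we have $(1-\beta/q)^{q+1}\to e^{-\beta}$. Choose a prime $q>\beta$ for which $0.4101\,(1-\beta/q)^{q+1}>0.41e^{-\beta}$. Apply Theorem~\ref{thm:red} with $\ell=1$, the function of Lemma~\ref{lem:hinge}, and a small enough $\veps$.
\end{proof}

\section{Conclusion}

Under UGC and $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(2^{\polylog n})$, Euclidean $k$-median cannot be approximated within $1.16$, nor Euclidean $k$-means within $1.39$. In particular, $1+1/e$ is not the approximation threshold of Euclidean $k$-means.

We do not know whether a polynomial time reduction can give the same factors. The only superpolynomial object in our construction is the quotient $\Omega$, and the only random step is the choice of $R$. The distance to the known algorithms also remains large, and we leave the exact thresholds open.

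\end{document}
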